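# Limits to improving dynamic-regression augmentation for recurrent events in frailty models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortese and Scheike (2026) reduce the variance of the Ghosh–Lin estimator by predicting the unobserved part of each censored subject's score. Their fully efficient estimator needs the joint law of the recurrent and terminal events, whereas their dynamic-regression estimator needs only prespecified regressors. We bound the gap between the two under completely independent censoring, when events are Poisson given a frailty with an arbitrary distribution of finite variance.

Suppose that death is independent of the frailty given covariates. Suppose also that the expected remaining exposure never exceeds its initial value, as holds for a non-increasing event rate and a non-decreasing censoring hazard. Then regression on the past event count, with covariate-specific coefficients, has asymptotic variance at most $1+c_*\approx1.3106$ times that of any augmentation, even one that observes the frailty. The constant is sharp.

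In two-arm trials with frailty-independent death, the worst-case relative excess variance of the best list of $K$ prespecified regressors has exact order $K^{-2}$. For a shared frailty with constant rates, exponential censoring and an unlimited horizon, regression on the count loses a factor of at most $1+1/\pi$.

## 1 Introduction

Many clinical studies record events that can recur until the patient dies, such as infections or hospital admissions. Such data can be analysed through the intensities of the two event types or through the marginal mean number of recurrences; see Cook and Lawless (2007). The standard regression model for the marginal mean is that of Ghosh and Lin (2002), which is fitted by inverse probability of censoring weighting.

One line of work modifies the estimating function itself. Huang and Huang (2023) combine differently weighted scores in the proportional rate model, and Bellach and Kosorok (2026) develop a pseudo-likelihood that allows for a terminal event.

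A second line keeps the score and adds a prediction of its censored part (Robins and Rotnitzky, 1992). The optimal prediction is hard to obtain, so Bang and Tsiatis (2000) replaced it by a regression on chosen features of the history. Cortese and Scheike (2022, 2026) use time-varying coefficients, first for the marginal mean and then for the Ghosh–Lin model. They show that this dynamic regression never increases the asymptotic variance. For survival outcomes, Mukhin et al. (2026) characterize the gain from an intermediate event.

These results describe what augmentation gains. We ask how much is left after dynamic regression. Cortese and Scheike (2026) examine this by simulation under a gamma frailty, and they raise the problem of doing better with sparse events. We know of no earlier sharp bound on the remaining gain that is uniform in the frailty distribution.

We give two sharp answers when death is independent of the frailty and the coefficients are specific to the covariate values. First, under a condition on follow-up, no prediction method can remove more than about 23.7% of the variance left by regression on the event count. This reduction is approached with arbitrarily sparse events by using one indicator in place of the count. Second, in a two-arm trial, no list of $K$ prespecified regressors has worst-case relative excess variance of smaller order than $K^{-2}$, and an explicit piecewise linear basis attains this order. We also give bounds for frailty-dependent death, assuming a constant event rate and exponential censoring.

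Several tools are borrowed. The best linear predictor of a frailty is the credibility formula of Bühlmann (1967), and the posterior mean formula is due to Robbins (1956); see Dytso and Poor (2020) for its properties. Our comparison with the exponential law is a classical property of "new better than used in expectation" distributions (Marshall and Proschan, 1972). The weakness of linear rules against rare large signals is familiar from sparse estimation (Donoho et al., 1992). Perturbations of a Poisson mixing law at square-root spacings appear in the empirical Bayes lower bounds of Shen and Wu (2022). Their question concerns sample size, whereas ours concerns the dimension of a fixed linear space. All proofs are in the Appendix.

## 2 Notation and random effects models

Let $N^*(t)$, $0\le t\le\tau$, count the recurrent events, stopped at the death time $D$, and let $X$ be a bounded covariate vector. The censoring time $C$ is independent of all other variables. Its survival function $G$ is continuous, with $G(0)=1$ and $G(\tau)>0$. The observed count is $N(t)=N^*(t\wedge C)$. We assume the Ghosh–Lin model
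$$
E\{N^*(t)\mid X\}=\mu_0(t)\exp(\beta^TX). \tag{1}
$$

The events follow the frailty model
$$
N^*(t)=\Pi\{Z\,R(t\wedge D)\},
$$
where $\Pi$ is a unit Poisson process independent of $(X,Z,D)$. The cumulative rate $R(t)=R(t\mid X)$ starts at zero, is continuous and strictly increasing, and is bounded on $[0,\tau]$ uniformly in $X$. The frailty $Z\ge0$ satisfies $E(Z\mid X)=1$ and $EZ^2<\infty$. Its law is otherwise arbitrary, and we write $\theta=\operatorname{Var}(Z\mid X)$.

We keep the model labels of Cortese and Scheike (2026), without their gamma assumption.

**Model 0:** $Z=1$.

**Model 1:** $D$ is independent of $Z$ given $X$, with arbitrary survival function $S(t)=P(D>t\mid X)$. This includes Model 0.

**Model 2:** Given $(X,Z)$, the hazard of death is $Z\alpha(t\mid X)$.

### 2.1 Augmented estimators and their variances

Put $\bar x=E(Xe^{\beta^TX})/E(e^{\beta^TX})$ and $\omega=1/G$. The part of a subject's score that lies after time $t$ is
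$$
H(t)=(X-\bar x)\int_t^\tau G(s)\{dN^*(s)-e^{\beta^TX}d\mu_0(s)\}.
$$
Suppose that $H(t)$ is predicted among survivors by $a(t)$, a least squares projection on a space containing the constants. By Cortese and Scheike (2026, Sections 3 and 4), the resulting augmented estimator has asymptotic variance $A^{-1}V(a)A^{-1}$, where
$$
V(a)=E\{H(0)^{\otimes2}\}+\int_0^\tau E\big[I(D>t)\{H(t)-a(t)\}^{\otimes2}\big]\,d\omega(t). \tag{2}
$$
The matrix $A=E\{(X-\bar x)^{\otimes2}e^{\beta^TX}\}\int_0^\tau G\,d\mu_0$ is assumed nonsingular and does not depend on $a$. Our results concern the matrices (2), compared in the non-negative definite order. We distinguish four predictions.

- $V_e$ corresponds to **dynamic regression** on an intercept and regressors $e_1(t),\dots,e_K(t)$. These are functions of $X$ and the history before $t$. Linear combinations that are not square integrable are discarded.
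- $V_L$ corresponds to the best **linear** prediction $\gamma_0(t,X)+\gamma_1(t,X)N^*(t-)$. When $X$ takes finitely many values, this is dynamic regression on the levels of $X$, the count and their interactions. For a binary treatment the regressors are $X$, $N(t-)$ and $XN(t-)$.
- $V_E$ corresponds to the conditional mean given $X$ and the whole history. This is the **fully efficient** augmentation.
- $V_Z$ corresponds to the **oracle** that conditions on $Z$ as well.

Since the spaces are nested, $V_Z\le V_E\le V_L$ and $V_E\le V_e$.

Write $E_X$ and $\operatorname{Var}_X$ for moments given $X$, and put
$$
W=(X-\bar x)^{\otimes2},\qquad B(t)=\int_t^\tau I(D>s)G(s)\,dR(s),\qquad b(t)=E\{B(t)\mid X,Z,D>t\}.
$$
Appendix A shows that
$$
V_Z=E(Wv),\qquad V_L-V_Z=E(W\Delta), \tag{3}
$$
where
$$
v=E_X\{ZB(0)\}+\operatorname{Var}_X\{ZB(0)\}+\int_0^\tau E_X\big[I(D>t)Z^2\{B(t)-b(t)\}^2\big]d\omega(t), \tag{4}
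$$
$$
\Delta=\int_0^\tau\min_{\gamma_0,\gamma_1}E_X\big[I(D>t)\{Zb(t)-\gamma_0-\gamma_1N^*(t)\}^2\big]d\omega(t). \tag{5}
$$
To prove $V_L\le(1+c)V_Z$, it therefore suffices to prove the scalar inequality $\Delta\le cv$.

## 3 Efficiency of regression on the event count

### 3.1 Death independent of the frailty

Under Model 1, $b(t)$ depends only on $X$, so predicting $H(t)$ amounts to predicting $Z$. Consider any regression with covariate-specific intercepts and coefficients, and let $\operatorname{mse}(t)$ be its mean squared error for $Z$ given $X$ and $D>t$. Then
$$
V(a)-V_Z=E\Big\{W\int_0^\tau S(t)b(t)^2\operatorname{mse}(t)\,d\omega(t)\Big\}. \tag{6}
$$
The best linear predictor of $Z$ is $\{1+\theta N^*(t)\}/\{1+\theta R(t)\}$, with $\operatorname{mse}(t)=\theta/\{1+\theta R(t)\}$. It is also the posterior mean for a gamma frailty. Thus $V_L$ also describes augmentation from a gamma working model with the correct rates and frailty variance, whatever the true frailty law.

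The condition on follow-up is
$$
\frac1{G(t)}\int_t^\tau G\,dR\ \le\ \int_0^\tau G\,dR\qquad\text{for all }t\le\tau\text{ and all }X. \tag{7}
$$
Ignoring death, a subject still under observation expects no more future exposure than a new subject does. A non-decreasing censoring hazard gives $G(s+t)\le G(s)G(t)$, and (7) then holds whenever the event rate $R'$ is non-increasing. Exponential dropout and uniform staggered entry are examples of such censoring.

Define
$$
\ell(s)=\int_0^\infty\frac{s\,e^{-u}}{1+su}\,du,\qquad c_*=\max_{s>0}\frac{\ell(s)}{1+s}.
$$
Numerically, $c_*\approx0.3106$, with the maximum at $s_*\approx1.59$.

**Theorem 1.** *Under Model 1 and condition (7), for every frailty law and every death distribution,*
$$
V_L\le(1+c_*)V_Z\le(1+c_*)V_E .
$$

Comparison with an oracle might seem wasteful. The next result shows that it loses nothing in the worst case.

**Theorem 2.** *Consider Model 1.*

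*(a) Fix $R$, $S$, $G$, the law of $X$ and a constant $\theta>0$. Then $V_L$ and $V_Z$ are the same for all frailty laws with variance $\theta$. We have $V_E=V_L$ for the gamma law, and $V_E\to V_Z$ along a sequence of two-point laws.*

*(b) The supremum of $V_L/V_E$ is $1+c_*$ already among two-arm trials with no deaths, a constant event rate and exponential censoring.*

*(c) Without (7), $V_L\le V_E/G(\tau)$. This factor is best possible for every value of $G(\tau)$ in $(0,1)$.*

### 3.2 Death dependent on the frailty

When death depends on $Z$, the oracle's prediction $Zb(t)$ is nonlinear in $Z$. Linear regression then has a second source of error, which we control for constant event rates.

**Theorem 3.** *Suppose that $R(t\mid X)=r(X)t$ and that censoring is exponential.*

*(a) Under Model 2 with $\alpha(t\mid X)$ constant in time, the limits of the variances as $\tau\to\infty$ satisfy*
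$$
V_L\le(1+1/\pi)V_Z .
$$

*(b) For any joint law of $(Z,D)$ given $X$ and any $\tau$, if $E\{N(\tau)\mid X\}\le\bar m$, then*
$$
V_L\le\{1+(1+\bar m)/\pi\}V_Z .
$$

*(c) If neither the dependence of $D$ on $Z$ nor the mean count is restricted, $V_L/V_E$ is unbounded among two-arm trials.*

Part (a) includes the case of no deaths. By Theorem 2(b), its best constant therefore lies between $1+c_*\approx1.311$ and $1+1/\pi\approx1.318$.

## 4 Efficiency from additional regressors

Under Model 1, one well-chosen function of the count would give full efficiency if the frailty law were known. Here the regressors must be specified without that knowledge, as in a trial's analysis plan.

We first construct a basis. For an integer $L\ge2$, define knots by
$$
a_0=0,\qquad a_{i+1}=a_i+\max\{2,\lfloor a_i^{3/4}L^{-1/2}\rfloor\}, \tag{8}
$$
stopping at the first knot that is at least $L^2$. The knots divide the non-negative integers into bins, the last of which is unbounded. Consider the functions that are linear on each bin, with no continuity requirement. Appendix D shows that this space has dimension $O(L)$.

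Let $\mathcal P_K$ be the space for the largest $L$ at which the dimension is at most $K$. If there is no such $L$, let $\mathcal P_K$ consist of the constants. These spaces do not depend on any feature of the model.

**Theorem 4.** *Consider Model 1.*

*(a) Let $X$ take finitely many values. Let $e$ consist of a basis of $\mathcal P_K$, evaluated at $N(t-)$ and multiplied by the indicators of the levels of $X$. For every frailty law,*
$$
V_e\le\Big\{1+\frac{C_0\,\kappa\max(1,\bar R)}{K^2}\Big\}V_E,\qquad \bar R=\max_X\int_0^\tau G\,dR .
$$
*Here $C_0$ is a universal constant. One may take $\kappa=1$ under (7), and $\kappa=1/G(\tau)-1$ in general.*

*(b) Let $X\in\{0,1\}$. Fix its law and $R,S,G$, with $G(\tau)<1$ and $S(\tau)>0$. There is $c>0$ with the following property. For every $K\ge1$ and every list $e$ of $K$ regressors, some finitely supported frailty law gives*
$$
V_e\ge(1+cK^{-2})V_E .
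$$

The regressors in (b) may use the entire event history, and they may be chosen with knowledge of $R$, $S$ and $G$. Applying (a) with $\lfloor K/2\rfloor$ functions in each arm shows that, in the setting of (b),
$$
\inf_{e_1,\dots,e_K}\ \sup_{\text{frailty laws}}\Big(\frac{V_e}{V_E}-1\Big)\asymp K^{-2}\qquad(K\to\infty).
$$

## 5 The two-arm trial setting

The preceding comparisons keep the Ghosh–Lin score and vary the augmentation. Without deaths, the bound of Theorem 1 extends to all regular estimators.

**Corollary 1.** *Let $X\in\{0,1\}$, and assume (7) and no deaths. Every estimator of $\beta$ that is regular in model (1) has asymptotic variance at least $A^{-2}V_L/(1+c_*)$.*

### 5.1 Low action setting

Cortese and Scheike (2026) found little benefit from augmentation after scaling down the event rate at fixed frailty variance. Under the assumptions of Theorem 1, better prediction cannot help in that limit. Since $\ell(s)\le s$, inequality (11) below gives $\Delta\le\theta\bar Rv$, so even the oracle's relative gain vanishes.

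The relevant quantity is the product of the frailty variance and the exposure. A small mean count alone does not limit the gain.

**Proposition 1.** *For every $\eta>0$ there is a two-arm trial with no deaths, a constant rate, exponential censoring, a two-point frailty and $EN^*(\tau)<\eta$, in which the regressors*
$$
e(t)=\big(X,\ I\{N(t-)\ge2\},\ X\,I\{N(t-)\ge2\}\big)
$$
*give $V_L/V_e>1+c_*-\eta$.*

In this example a first event is usually a chance occurrence, whereas a second event identifies a small high-risk group. A single slope on $N(t-)$ cannot express that difference.

## 6 Discussion

Under Model 1 and (7), regression on the event count with covariate-specific coefficients has efficiency at least $1/(1+c_*)\approx76\%$ relative to any augmentation. The guarantee holds however badly a gamma frailty fits the data. On the other hand, a gamma frailty in Model 1 makes the loss against the fully efficient estimator exactly zero, so simulations from that model cannot reveal it. Theorem 4 gives a basis that removes the loss at the best possible rate.

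All results concern asymptotic variances at a fixed law and a fixed number of regressors. The extremal laws contain rare, very frail subjects, so large samples may be needed to see the full gain.

Two questions are not settled here. We do not know whether the constant $1+c_*$ holds under (7) in Model 2 with general hazards. In the presence of deaths, our bounds also do not cover gains from changing the weights of the Ghosh–Lin score.

## Appendix

### Appendix A: The variance decomposition and Theorem 1

**Proof of (3)–(6).** Write
$$
\int_t^\tau G\,dN^*=ZB(t)+\zeta(t).
$$
Given $(X,Z,D)$ and the history up to $t$, the variable $\zeta(t)$ has mean zero and variance $Z\int_t^\tau I(D>s)G(s)^2dR(s)$. Hence the oracle's prediction is
$$
a_Z(t)=(X-\bar x)\Big\{Zb(t)-e^{\beta^TX}\int_t^\tau G\,d\mu_0\Big\}.
$$
By Fubini's theorem, the two terms of (2) together receive from $\zeta$ the contribution
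$$
E\Big[WZ\int_0^\tau I(D>s)G(s)^2\Big\{1+\int_0^sd\omega\Big\}dR(s)\Big]=E\{WZB(0)\}.
$$
This gives the first term of (4). The other two come from $ZB(t)$, using $E_XH(0)=0$.

By orthogonality,
$$
V(a)-V_Z=\int_0^\tau E\big[I(D>t)\{a_Z(t)-a(t)\}^{\otimes2}\big]d\omega(t).
$$
A covariate-specific intercept absorbs the term of $a_Z$ that depends only on $X$. This proves (3), (5) and (6). $\square$

**Proof of Theorem 1.** Under Model 1, $Z$ and $B$ are independent given $X$. Equation (4) and Jensen's inequality give
$$
v\ge E_X\{B(0)+\theta B(0)^2\},\qquad S(t)b(t)^2\le E_X\{B(t)^2\}. \tag{9}
$$

Fix $X$ and $D$. Put $d=D\wedge\tau$ and $m=B(0)$; we may assume $m>0$. For $t<d$, condition (7) and $G(t)\le1$ yield
$$
B(t)=\int_t^\tau G\,dR-\int_d^\tau G\,dR\le G(t)\Big(\int_0^\tau G\,dR-\int_d^\tau G\,dR\Big)=G(t)m. \tag{10}
$$

Let $\xi=R(C\wedge d)$ and $\psi(u)=E(\xi-u)_+$, with the expectation taken over $C$. At $u=R(t)$ with $t<d$, we have $\psi(u)=B(t)$ and $\psi'(u)=-G(t)$. Thus (10) says that $\psi'\le-\psi/m$. Since $\psi(0)=E\xi=m$, it follows that $\psi(u)\le me^{-u/m}$ for all $u\ge0$.

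For the convex function $\varphi(u)=1/(1+\theta u)$,
$$
E\varphi(\xi)=\varphi(0)+m\varphi'(0)+\int_0^\infty\varphi''(u)\psi(u)\,du .
$$
So $E\varphi(\xi)$ is at most its value for an exponential variable with mean $m$. Using (10) again, together with $d\omega=-dG/G^2$, we obtain
$$
\int_0^\tau\frac{\theta B(t)^2}{1+\theta R(t)}\,d\omega(t)
\le\theta m^2\int_0^d\frac{-dG(t)}{1+\theta R(t)}
\le\theta m^2E\varphi(\xi)\le m\,\ell(\theta m). \tag{11}
$$
The last expression is at most $c_*(m+\theta m^2)$. Averaging over $D$ and applying (6) and (9) gives $\Delta\le c_*v$. $\square$

### Appendix B: Sharpness and the two-arm trial

**Proof of Theorem 2.** (a) By (4) and (6), $V_Z$ and $V_L$ depend on the frailty law only through $\theta$. The gamma posterior mean is linear in the count, so $V_E=V_L$ for that law.

For $L\ge\max(1,\theta)$, let $Z=1+L$ with probability $\theta/(\theta+L^2)$, and let $Z=1-\theta/L$ otherwise. This law has mean one and variance $\theta$. Its two values differ by at most $2L$.

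Predict the larger value when $N^*(t)\ge k$ and the smaller value otherwise. Writing $Y_u$ for a Poisson variable with mean $u$, we see that regression on $I\{N^*(t)\ge k\}$ has
$$
\frac{\operatorname{mse}(t)}{\theta}\le\min\Big\{1,\ \frac{4L^2}{\theta}P(Y_{R(t)}\ge k)+4P(Y_{LR(t)}<k)\Big\}. \tag{12}
$$
Take $k=\sqrt L$ and let $L\to\infty$. The first probability is at most $\exp\{(e-1)R(t)-\sqrt L\}$. The second tends to zero for each $t>0$ by Chebyshev's inequality. Dominated convergence in (6) gives $V_E\to V_Z$.

(b) Let $X$ be binary and independent of everything else, with no deaths, $R(t)=t$, $G(t)=e^{-t}$ and $\theta=s_*$. Then
$$
\Delta=\int_0^\tau(e^{-t}-e^{-\tau})^2\frac{s_*e^t}{1+s_*t}\,dt,\qquad
v=(1-e^{-\tau})+s_*(1-e^{-\tau})^2. \tag{13}
$$
As $\tau\to\infty$, $\Delta/v\to\ell(s_*)/(1+s_*)=c_*$. Choose a large finite $\tau$ and apply (a). The matching upper bound is Theorem 1.

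(c) Put $p=G(\tau)$. Since $B(t)\le B(0)$, equations (6) and (9) give
$$
\Delta\le\theta E_X\{B(0)^2\}(1/p-1)\le(1/p-1)v.
$$
For sharpness, take $X$ as in (b), no deaths, $R(t)=t$ and $\tau=1$. Let $G$ fall from $1$ to $p$ on $[0,\eta]$ and then stay constant. As $\eta\to0$,
$$
\frac{\Delta}{v}\to\frac{(1/p-1)\,\theta p}{1+\theta p}.
$$
Choose $\theta$ large, then $\eta$ small, and apply (a). $\square$

**Proof of Proposition 1.** Use the trial from part (b), with $\tau$ so large that the ratio $\Delta/v$ in (13) exceeds $c_*-\eta/2$. Replace $R$ by $\varepsilon t$ and $\theta$ by $s_*/\varepsilon$. This multiplies both $V_L$ and $V_Z$ by $\varepsilon$.

In (12), take $L=\varepsilon^{-5/4}$ and $k=2$. Since $P(Y_u\ge2)\le u^2/2$,
$$
\frac{\operatorname{mse}(t)}{\theta}\le\min\Big\{1,\ \frac{2t^2\varepsilon^{1/2}}{s_*}+4P(Y_{t\varepsilon^{-1/4}}<2)\Big\}\to0
$$
for each $t>0$ as $\varepsilon\to0$. Also $\theta b(t)^2\le s_*\varepsilon$, so (6) gives $V_e-V_Z=o(\varepsilon)$. Finally, $EN^*(\tau)=\varepsilon\tau\to0$. $\square$

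**Proof of Corollary 1.** For $x=0,1$, let $p_x=P(X=x)$, $m_x=\int_0^\tau G\,dR(\cdot\mid x)$ and $\theta_x=\operatorname{Var}(Z\mid X=x)$. Direct calculation gives $|x-\bar x|=A/(p_xm_x)$. By (4),
$$
A^{-2}V_Z=\sum_{x=0}^1\frac1{p_x}\Big(\frac1{m_x}+\theta_x\Big). \tag{14}
$$

Reveal $Z$ to the statistician. In arm $x$, multiply the event intensity by $e^{s_x}$ and the frailty law by $1+u_x\psi_x(Z)$, where $\psi_x$ is bounded and has mean zero in that arm. Omit the second perturbation if $\theta_x=0$. Without deaths, this submodel satisfies (1).

The scores are $I(X=x)\{N(\tau)-ZR(C\wedge\tau)\}$ and $I(X=x)\psi_x(Z)$. They are orthogonal, with variances $p_xm_x$ and $p_xE_x\psi_x^2$. The corresponding derivatives of $\beta$ are $\pm1$ and $\pm E_x(Z\psi_x)$. The Cramér–Rao bound is therefore
$$
\sum_{x=0}^1\frac1{p_x}\Big[\frac1{m_x}+\frac{\{E_x(Z\psi_x)\}^2}{E_x\psi_x^2}\Big],
$$
which tends to (14) as $\psi_x\to Z-1$ in mean square.

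By the convolution theorem, the limit law of a regular estimator has variance at least the Cramér–Rao bound of any submodel that is differentiable in quadratic mean (van der Vaart, 1998, Theorem 25.20). Theorem 1 completes the proof. $\square$

### Appendix C: Proof of Theorem 3

Rescale time so that $G(t)=e^{-t}$, and fix $X$. We use the elementary identity
$$
\int_0^\infty e^{-ut}\big(1-u\sqrt{t/\pi}\big)^2dt=\frac1u-\frac1{\sqrt u}+\frac1\pi\le\frac1\pi\qquad(u\ge1). \tag{15}
$$

**(a)** Since $B(t)\le re^{-t}$, dominated convergence allows us to set $\tau=\infty$ in (4) and (5). Put $k(z)=rz/(1+\alpha z)$. Then $Zb(t)=e^{-t}k(Z)$, and (4) gives
$$
v\ge E_Xk(Z)+\operatorname{Var}_Xk(Z).
$$
Choose $z_0\ge0$ with $k(z_0)=E_Xk(Z)$, and predict $k(Z)$ by
$$
k(z_0)+\frac{N^*(t)-rz_0t}{(1+\alpha z_0)\sqrt{\pi t}} .
$$
Given $Z=z$ and $D>t$, the prediction error has mean
$$
\{k(z)-k(z_0)\}\{1-(1+\alpha z)\sqrt{t/\pi}\}
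$$
and variance at most $rz/\pi$. In (5), its second moment is integrated against $e^{-(1+\alpha z)t}dt$. By (15), this integral is at most $[\{k(z)-k(z_0)\}^2+k(z)]/\pi$. Averaging over $Z$ gives $\Delta\le v/\pi$.

**(b)** Put $w(t)=\min\{1,\sqrt{t/\pi}\}$. We first show that, for all $d\ge0$,
$$
\Phi(d):=\frac{(1-e^{-d})^2}{\pi}-\int_0^de^{-t}\{1-e^{t-d}-w(t)\}^2dt\ge0. \tag{16}
$$
Differentiation gives
$$
h(d):=e^d\Phi'(d)=2(1+1/\pi)(1-e^{-d})-w(d)^2-2\int_0^d\{1-w(t)\}\,dt.
$$
For $d\ge\pi$, we have $h(d)\le1+2/\pi-2\pi/3<0$. On $(0,\pi)$,
$$
h'(d)=2(1+1/\pi)e^{-d}-2-1/\pi+2\sqrt{d/\pi},
$$
which is positive at $0$ and negative at $\pi$.

The function $h''(d)=(\pi d)^{-1/2}-2(1+1/\pi)e^{-d}$ is positive near zero. It has at most two zeros because $\sqrt d\,e^{-d}$ is unimodal. Thus $h'$ rises, falls, and possibly rises again to a negative value, so it changes sign exactly once on $(0,\pi)$.

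As $h(0)=0$, the function $h$ is first positive and then negative. Hence $\Phi$ first increases and then decreases. We have $\Phi(0)=0$, and $\Phi(\infty)\ge0$ by (15) with $u=1$. This proves (16).

Now use the predictor $e^{-t}w(t)N^*(t)/t$ in (5). Given $Z$ and $D>t$, the count $N^*(t)$ is independent of $D$. By Jensen's inequality, replacing $b(t)$ by $B(t)$ can only increase the mean squared error. Given $Z$ and $d=D\wedge\tau$, the resulting integrated error is
$$
\int_0^de^{-t}\Big[Z^2r^2\{1-e^{t-d}-w(t)\}^2+\frac{Zr\,w(t)^2}{t}\Big]dt
\le\frac{Z^2B(0)^2+ZB(0)}{\pi},
$$
by (16) and $w(t)^2\le t/\pi$.

Let $m=E_X\{ZB(0)\}=E_XN(\tau)$. By (4), $m\le v$, and so $\pi\Delta\le v+m^2\le(1+\bar m)v$.

**(c)** Let $X$ be binary and independent of everything else. Let $Z$ be uniform on $\{1-\delta,1,1+\delta\}$. Subjects with $Z=1$ die at a fixed time $d<\tau$, and the others survive beyond $\tau$. For $t<d$,
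$$
Zb(t)/r=Z(e^{-t}-e^{-\tau})-(e^{-d}-e^{-\tau})I(Z=1).
$$
The indicator is uncorrelated with $Z$, and therefore with $N^*(t)$. With $\nu=\tfrac29(e^{-d}-e^{-\tau})^2$, this gives $\Delta\ge r^2\nu(e^d-1)$.

As $r\to\infty$, $N^*(t)/(rt)$ identifies $Z$ among survivors with probability tending to one, for each $t>0$. Hence $V_E-V_Z=o(r^2)$ by bounded convergence. Also $v/r^2\to\nu$ on letting first $r\to\infty$ and then $\delta\to0$. In this iterated limit, $V_L/V_E$ has limit inferior at least $e^d$, and $d$ is arbitrary. $\square$

### Appendix D: Proof of Theorem 4(a)

In this appendix, $\lesssim$ denotes inequality up to a universal constant.

**Lemma 1.** *Let $U\ge0$ satisfy $EU^2<\infty$. Given $U$, let $Y$ be Poisson with mean $U$, and put $g(y)=E(U\mid Y=y)$. Then*
$$
\inf_{l\in\mathcal P_K}E\{g(Y)-l(Y)\}^2\lesssim K^{-2}EU^2 .
$$

**Proof.** We may assume $P(U>0)>0$. Let $f(y)=P(Y=y)$, and let $\nu_2(y)$ and $\nu_3(y)$ be the second and third central moments of $U$ given $Y=y$. Denote the first and second forward differences of $g$ by $g_1$ and $g_2$.

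The posterior at $y+1$ is the size-biased posterior at $y$. Therefore
$$
\frac{f(y+1)}{f(y)}=\frac{g(y)}{y+1},\qquad g_1=\frac{\nu_2}{g},\qquad g_2=\frac{\nu_3-2\nu_2^2/g}{g^2+\nu_2}. \tag{17}
$$
In particular, $g$ is non-decreasing and $|g_2|\le(|\nu_3|+\nu_2^{3/2})/g^2$.

*Step 1: one bin.* Let $\mathcal I=\{a,\dots,a+w-1\}$ with $3\le w\le\sqrt a$. Put $\delta=a/w$ and $M(y)=E\{(U-a)^6\mid Y=y\}$. We claim that some linear function $l$ satisfies
$$
\sum_{y\in\mathcal I}f(y)\{g(y)-l(y)\}^2\lesssim\delta^{-4}\sum_{y\in\mathcal I}f(y)M(y). \tag{18}
$$
By Jensen's inequality, each of $(g-a)^6$, $\nu_2^3$ and $\nu_3^2$ is $\lesssim M$.

The set $\mathcal I_0=\{y\in\mathcal I:|g(y)-a|\le\delta\}$ is an interval, possibly empty. On it $g\ge2a/3$, and so $g_2^2\lesssim M/a^4$. By (17) and $w\le\delta$, the ratio $f(y+1)/f(y)$ lies between $(w-1)/(w+1)$ and its reciprocal for $y\in\mathcal I_0$. Hence $f$ varies over $\mathcal I_0$ by a factor of at most $e^2$.

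Suppose first that $g_1(y_0)\le\delta/w$ for some $y_0\in\mathcal I_0$. Take $l(y)=g(y_0)+(y-y_0)g_1(y_0)$. On $\mathcal I_0$ we have $|g-l|\le w\sum_{\mathcal I_0}|g_2|$. The Cauchy–Schwarz inequality gives
$$
\sum_{\mathcal I_0}f(g-l)^2\lesssim w^4\sum_{\mathcal I_0}fg_2^2\lesssim\delta^{-4}\sum_{\mathcal I_0}fM.
$$

If there is no such $y_0$, take $l=a$. On $\mathcal I_0$ we then have $\nu_2=gg_1\ge2\delta^2/3$, so
$$
(g-l)^2\le\delta^2\lesssim\delta^{-4}\nu_2^3\le\delta^{-4}M .
$$

In both cases $|l-a|\le2\delta$ throughout $\mathcal I$. On $\mathcal I\setminus\mathcal I_0$ it follows that $(g-l)^2\le9(g-a)^2\le9\delta^{-4}M$. This proves (18).

*Step 2: summing over bins.* A bin of (8) with two points is fitted exactly. Every other bounded bin has $3\le w\le a^{3/4}L^{-1/2}\le\sqrt a$, so $\delta^{-4}\le1/(aL^2)$. On such a bin, $|Y-a|\le\sqrt a$, and hence
$$
(U-a)^6/a\lesssim T,\qquad T:=\{(U-Y)^6/Y+Y^2\}\,I(Y\ge2).
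$$

On the unbounded bin, take $l(y)=y$. There $Y\ge L^2$, so
$$
(U-Y)^2\le L^{-2}(U-Y)^2Y\le L^{-2}T.
$$
By Jensen's inequality on this bin and (18) on the others, the total error is $\lesssim L^{-2}ET$.

We next show that $E(T\mid U=u)\lesssim u^2$. For $u\ge1$, this follows from the Cauchy–Schwarz inequality and the Poisson bounds
$$
E(Y-u)^{12}\lesssim u^6,\qquad E\{Y^{-2}I(Y\ge1)\}\lesssim u^{-2},\qquad EY^2\le2u^2.
$$
For $u<1$, use $T\le2Y^5I(Y\ge2)$ and $P(Y=y)\le u^2/y!$ for $y\ge2$. The total error is therefore $\lesssim L^{-2}EU^2$.

*Step 3: dimension.* A bounded bin starting at $a$ has width at least $a^{3/4}L^{-1/2}/2$. So at most $1+2^{1+j/4}L^{1/2}$ bins start in $[2^j,2^{j+1})$. Summing over $2^j<L^2$ gives $O(L)$ bins. Hence the space $\mathcal P_K$ has $L\gtrsim K$ for all sufficiently large $K$. For the remaining $K$, the trivial bound $EU^2$ suffices. $\square$

To prove Theorem 4(a), apply the lemma given $X$ and $D>t$, with $U=ZR(t)$. Under Model 1, the posterior of $Z$ depends on the history only through the count. Its mean is therefore approximated within $\mathcal P_K$ with squared error $\lesssim(1+\theta)K^{-2}$. By orthogonality, as in (6),
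$$
V_e-V_E\le C_0K^{-2}E\Big\{W(1+\theta)\int_0^\tau Sb^2\,d\omega\Big\}.
$$
By (9), the integral is at most $\kappa E_X\{B(0)^2\}$. Here we use (10) when (7) holds, and $B(t)\le B(0)$ in general. Finally, $B(0)\le\bar R$ and (9) give
$$
(1+\theta)E_X\{B(0)^2\}\le\max(1,\bar R)\,v.
$$
The result follows from $E(Wv)=V_Z\le V_E$. $\square$

### Appendix E: Proof of Theorem 4(b)

Implicit constants now depend only on $R$, $S$, $G$ and the law of $X$.

*Step 1: reduction.* Choose $0<t_1<t_2<\tau$ with $G(t_1)>G(t_2)$. In arm $X=1$, the functions $R(t)$, $S(t)$ and $b(t)$ are bounded above and away from zero on $[t_1,t_2]$.

Let $\mathcal V_t$ be the span of $1,e_1(t),\dots,e_K(t)$, restricted to this arm. For a frailty law $F$, write $E_F$ for expectation given $X=1$ and $D>t$, and put $g_F=E_F\{Z\mid N^*(t)\}$. By orthogonality in (2),
$$
V_e-V_E\gtrsim\int_{t_1}^{t_2}\inf_{f\in\mathcal V_t}E_F(g_F-f)^2\,d\omega(t). \tag{19}
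$$

*Step 2: a family of frailty laws.* Let $Q$ be a large constant, chosen below. Put
$$
J=2(K+1),\qquad L=2QJ,\qquad z_j=L^2+jQL\quad(1\le j\le2J).
$$
Let $q$ be the reciprocal of the average of the $z_j$, so that $q\asymp L^{-2}$.

For $\sigma\in\{-1,1\}^J$, set $\sigma_{J+j}=-\sigma_j$. Let $F_\sigma$ put mass $q(2\pm\sigma_j)/(8J)$ at $z_j\pm L$ for each $j\le2J$, and mass $1-q$ at zero. We use this law in both arms. It has mean one, and its nonzero atoms lie in $[L^2,3L^2]$. Hence
$$
V_E\le V(0)\lesssim EZ^2\le3L^2. \tag{20}
$$
Let $F_0$ be the law obtained by setting every $\sigma_j=0$. Then $F_0/2\le F_\sigma\le3F_0/2$, and the same inequalities hold for the laws of the history.

*Step 3: the posterior mean.* Fix $t\in[t_1,t_2]$ and write $R=R(t\mid1)$. For $j\le J$, let $\mathcal I_j$ be the set of integers $y$ with $|y-Rz_j|\le L$. For large $Q$ these sets are disjoint, and their elements are of order $L^2$.

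The Poisson probabilities satisfy
$$
p(y\mid u)=p(y\mid y)\exp[-\{u-y-y\log(u/y)\}].
$$
Let $y\in\mathcal I_j$, and let $u=Rz$ for a nonzero atom $z$. Taylor's theorem and Stirling's formula give
$$
u-y-y\log(u/y)\asymp(u-y)^2/L^2,\qquad p(y\mid y)\asymp1/L, \tag{21}
$$
with constants that do not depend on $Q$, $K$ or $t$.

For the two atoms $z_j\pm L$, we have $|u-y|\lesssim L$. This has two consequences. First,
$$
P_{F_0}\{N^*(t)\in\mathcal I_j\}\gtrsim q/J\asymp1/(JL^2). \tag{22}
$$
Second, the likelihood ratio $\rho(y)$ between these two atoms is bounded above and away from zero on $\mathcal I_j$. Their prior odds are $3^{\sigma_j}$. Given that $Z$ is one of them, its posterior mean is therefore
$$
z_j+L\,\frac{3^{\sigma_j}\rho(y)-1}{3^{\sigma_j}\rho(y)+1}=h_j(y)+\sigma_jd_j(y).
$$
The functions $h_j$ and $d_j$ do not depend on $\sigma$, and
$$
d_j=\frac{8L\rho}{(3\rho+1)(\rho+3)}\ge\delta L
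$$
for a constant $\delta>0$ that does not depend on $Q$.

For $i\ne j$ and large $Q$, the atoms $z_i\pm L$ have $|u-y|\gtrsim|i-j|QL$. By (21), their posterior probability is $\lesssim\exp\{-c_1(i-j)^2Q^2\}$ for some $c_1>0$. The atom at zero has posterior probability zero. Thus, on $\mathcal I_j$,
$$
|g_{F_\sigma}-h_j-\sigma_jd_j|\lesssim L\sum_{n\ge1}(nQ+2)e^{-c_1n^2Q^2}.
$$
Fix $Q$, independently of $K$ and $t$, so that the left side is at most $\delta L/4$.

*Step 4: counting dimensions.* Define the linear map
$$
\mathcal Tf=\big(E_{F_0}\{f\mid N^*(t)\in\mathcal I_j\}\big)_{j\le J}\in\mathbb R^J.
$$
Let $P$ be the orthogonal projection onto the orthogonal complement of $\mathcal T\mathcal V_t$. Its trace is at least $J-(K+1)=J/2$. By $F_\sigma\ge F_0/2$, Jensen's inequality and (22),
$$
\inf_{f\in\mathcal V_t}E_{F_\sigma}(g_{F_\sigma}-f)^2\gtrsim\frac{\|P\mathcal Tg_{F_\sigma}\|^2}{JL^2}. \tag{23}
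$$

By Step 3,
$$
\mathcal Tg_{F_\sigma}=\bar h+(\sigma_j\bar d_j)_{j\le J}+\eta_\sigma,
$$
where $\bar h$ and $\bar d$ do not depend on $\sigma$, each $\bar d_j\ge\delta L$, and $\|\eta_\sigma\|^2\le J\delta^2L^2/16$. Averaging over independent uniform signs gives
$$
\operatorname{ave}_\sigma\big\|P\{\bar h+(\sigma_j\bar d_j)_j\}\big\|^2=\|P\bar h\|^2+\sum_j\bar d_j^{\,2}P_{jj}\ge J\delta^2L^2/2.
$$
Since $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$, the average of $\|P\mathcal Tg_{F_\sigma}\|^2$ is at least $3J\delta^2L^2/16$.

The average of (23) over $\sigma$ is thus bounded away from zero, uniformly in $t$ and $K$. Integrating in (19) shows that $V_e-V_E\gtrsim1$ for at least one $\sigma$. For this law, (20) gives
$$
V_e/V_E-1\gtrsim L^{-2}\gtrsim K^{-2}.\qquad\square
$$
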